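\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Fluid Scheduling with Delayed Returns: A Three-Class Test for Fixed Priorities and a Two-Class Switching Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a closed fluid queue with linear holding costs in which served jobs may return after an exponential delay. For two classes with equal costs and service rates, Feng, Hu and Kuang (2025) characterized when a fixed priority is optimal. They also observed numerically that the optimal policy otherwise switches priority at most once. We extend their characterization to any number of classes with arbitrary costs and service rates: a priority order is optimal from every initial state if and only if it is so in every subsystem of at most three classes, and this is decided by explicit inequalities. Testing pairs of classes is not enough. We also prove the single-switch property, with an explicit optimal feedback policy and a unique optimal trajectory. This second result covers the whole state-dependent regime of Feng, Hu and Kuang, and every two-class system in which the indices $c\mu$ and $c\mu(1-r)$, with $r$ the return probability, give opposite strict rankings.
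\end{abstract}

\section{Introduction}

A discharged patient may be readmitted, and a closed support ticket may be reopened. When jobs can come back, serving one of them shortens the queue now and commits some capacity later. The cost of that commitment depends on whether the system is still congested when the job returns.

\citet{FHK} study this tradeoff in a fluid model with two classes, equal holding costs, equal service rates and no external arrivals. A class $i$ job returns with probability $r_i$ after an exponential delay of rate $\gamma_i$. Let $\kappa_i=r_i\gamma_i$ and assume $r_1<r_2$. Their main theorem says that priority to class 1 is optimal if $\kappa_1\le\kappa_2$, and that neither fixed priority is optimal if $\kappa_1>\kappa_2$. Two questions remain. When is a fixed priority optimal if there are more classes, or if costs and service rates differ? And what is the optimal policy when $\kappa_1>\kappa_2$?

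We answer both in the same model, enlarged to $N$ classes with holding costs $c_i$ and service rates $\mu_i$.
\begin{enumerate}
\item A priority order is optimal from every initial state if and only if the same is true in every subsystem of at most three classes. Theorem~\ref{thm:fixed} expresses this as explicit inequalities in the parameters. Three cannot be replaced by two: there is a three-class system with equal costs and service rates, $r_1<r_2<r_3$ and $\kappa_1<\kappa_2<\kappa_3$, in which no fixed priority is optimal.
\item For two classes in the regime $\kappa_1>\kappa_2$ of \citet{FHK}, the optimal trajectory from any state is unique and switches at most once, from class 1 to class 2. Theorem~\ref{thm:switch} gives the switching rule. It also holds whenever $c_1\mu_1<c_2\mu_2$ and $c_1\mu_1(1-r_1)>c_2\mu_2(1-r_2)$.
\end{enumerate}

A third class matters because the choice between classes $i$ and $j$ determines when their returns will interrupt a class $k$ of lower priority. The damage done by an interruption varies over time in a way that depends on how class $k$ itself returns. The main step in our analysis shows that a succession of several lower classes creates no obstruction beyond those created by each of them alone.

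\section{Related Literature}

One relevant line of work concerns index rules. The $c\mu$ rule goes back to \citet{Smith}. With instantaneous feedback at a single server, a fixed priority remains optimal \citep{Klimov}, and \citet{ChenYao} recover the same indices in a fluid network. When fluid also moves at rates proportional to queue lengths, optimal priorities can depend on the state. \citet{LAV} and \citet{HCD} obtain two-class policies that follow one index near the empty state and another far from it, for abandonment and for transitions between classes respectively. Theorem~\ref{thm:switch} is a result of this kind for delayed returns, where the state has four coordinates. We certify optimality by weak duality, a standard method in continuous linear programming and state-constrained control \citep{AN,HSV}. The work lies in constructing multipliers of the correct sign.

A second line concerns services with delayed returns, as in the Erlang-R model of \citet{YM}. The closest paper is \citet{FHK}. We take from it the model, the representation of queue lengths by a convolution kernel, and the single-switch statement, which it supports by computation. Its sufficiency argument uses costates with no multipliers for the nonnegativity of the primary queues. Applied to three classes, that argument would certify the priority order that Corollary~\ref{cor:equal}(3) shows to be suboptimal. We therefore keep these multipliers throughout, and obtain the two-class theorem as a special case without relying on its original proof.

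\section{The Model}\label{sec:model}

There are $N\ge2$ classes. Class $i$ has parameters $c_i,\mu_i,\gamma_i>0$ and $r_i\in(0,1)$. Its primary queue $q_i^p$ and return queue $q_i^r$ start from arbitrary nonnegative values and satisfy
\[
\dot q_i^p=-\mu_iu_i+\gamma_iq_i^r,\qquad \dot q_i^r=r_i\mu_iu_i-\gamma_iq_i^r .
\]
An allocation $u(\cdot)$ is \emph{admissible} if it is measurable, $u_i\ge0$, $\sum_iu_i\le1$, and all queues stay nonnegative. Put
\[
a_i=c_i\mu_i,\quad \kappa_i=r_i\gamma_i,\quad \lambda_i=(1-r_i)\gamma_i,\quad x_i=q_i^p/\mu_i,\quad z_i=\gamma_iq_i^r/\mu_i .
\]
The dynamics and the holding cost over a horizon $L\in(0,\infty]$ become
\begin{equation}\label{eq:dyn}
\dot x_i=z_i-u_i,\qquad \dot z_i=\kappa_iu_i-\gamma_iz_i,\qquad J_L(u)=\int_0^L\sum_ia_ix_i(t)\,dt .
\end{equation}
A policy is \emph{optimal} if, from every initial state, its trajectory minimizes $J_L$ for all sufficiently large $L$. The model of \citet{FHK} has $N=2$, $c_1=c_2=1$ and $\mu_1=\mu_2$.

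The \emph{fixed priority policy} with order $1,\dots,N$ gives each class as much as it can use of the capacity left by earlier classes. Its trajectory has $N$ phases, some possibly of length zero. Let $Z_k=\sum_{i\le k}z_i$ and $t_0=0$. Phase $k$ starts at $t_{k-1}$ and uses
\begin{equation}\label{eq:phase}
u_i=z_i\quad(i<k),\qquad u_k=1-Z_{k-1},\qquad u_i=0\quad(i>k).
\end{equation}
It ends at the first time $t_k\ge t_{k-1}$ at which $x_k=0$ and $Z_k\le1$. The second requirement is needed because returns may arrive faster than the server can work. After the \emph{clearing time} $t_N$, the policy uses $u=z$ and incurs no cost. Other orders are defined by relabeling.

\section{Main Results}

Write $*$ for convolution on $[0,\infty)$, and define
\begin{equation}\label{eq:V}
G_i(t)=1-r_i+r_ie^{-\gamma_it},\qquad h_i(t)=\kappa_ie^{-\lambda_it},\qquad V_{ik}=a_i-a_k\,(G_k+h_i*G_k).
\end{equation}
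Here $G_i(t)$ is the probability that a served job has not returned within time $t$. The function $h_i$ is the rate of all its later visits if each is served at once. Then $V_{ik}(t)$ is the net cost rate of keeping class $i$ waiting when the spare capacity goes to class $k$ and the system clears $t$ time units later. Note that $V_{kk}=0$.

\begin{theorem}\label{thm:fixed}
In the model of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item The fixed priority policy with order $1,\dots,N$ is optimal.
\item For all $i<j\le k$,
\begin{equation}\label{eq:C}
V_{ik}(t)\ge V_{jk}(t)\qquad\text{for all }t\ge0 .
\end{equation}
\item In every subsystem of two or three classes, the induced priority order is optimal.
\end{enumerate}
If they hold, the policy minimizes $J_L$ for every $L\in(0,\infty]$. If they fail, then from some initial state another allocation is strictly better for all sufficiently large $L$, including $L=\infty$.
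\end{theorem}

When the products $c_i\mu_i$ are equal, the test takes a simpler form.

\begin{corollary}\label{cor:equal}
Suppose that $a_1=\dots=a_N$.
\begin{enumerate}
\item The inequalities \eqref{eq:C} with $j=k$ hold if and only if $r_1\le\dots\le r_N$ and $\kappa_1\le\dots\le\kappa_N$.
\item If both sequences are nondecreasing and no $i<j<k$ satisfy $\lambda_k<\lambda_i<\lambda_j$, then the order $1,\dots,N$ is optimal.
\item For the parameters in Table~\ref{tab:ex}, the order $1,2,3$ is optimal in every two-class subsystem, but no fixed priority policy is optimal in the full system.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Class $i$ & $r_i$ & $\gamma_i$ & $\kappa_i$ & $\lambda_i$\\
\midrule
1 & 0.50 & 2 & 1 & 1\\
2 & 0.60 & 5 & 3 & 2\\
3 & 0.98 & 4 & 3.92 & 0.08\\
\bottomrule
\end{tabular}
\caption{A system in which pairwise comparisons give the wrong answer.}\label{tab:ex}
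\end{table}

For $N=2$, Theorem~\ref{thm:fixed} and part (1) give the theorem of \citet{FHK}. In Table~\ref{tab:ex}, the later visits of class 1 are spread over a longer period than those of class 2. Postponing class 1 moves more of them past the end of the class 3 backlog, when capacity is free. From some states this makes it better to serve class 2 first.

We next let $N=2$ and assume that class 1 is preferable in the long run and class 2 in the short run:
\begin{equation}\label{eq:D}
a_1(1-r_1)>a_2(1-r_2),\quad\text{and either } a_1<a_2,\text{ or } a_1=a_2\text{ and }\kappa_1>\kappa_2 .
\end{equation}
For $a_1=a_2$ this is exactly the regime $r_1<r_2$, $\kappa_1>\kappa_2$. From a state $q$, run the fixed priority policy that favors \emph{class 2}, and let $\theta(q)\le\tau(q)$ be the ends of its two phases. Each is the first root of a scalar equation, obtained by solving the linear system \eqref{eq:dyn}--\eqref{eq:phase}. Define
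\begin{equation}\label{eq:Psi}
\Psi(q)=\int_0^1G_2\big(s\theta(q)\big)\,V_{21}\big(\tau(q)-s\theta(q)\big)\,ds .
\end{equation}

\begin{theorem}\label{thm:switch}
Let $N=2$ and assume \eqref{eq:D}. Let $\pi^*$ prioritize class 1 when $\Psi(q)<0$ and class 2 when $\Psi(q)\ge0$.
\begin{enumerate}
\item From every initial state, $\pi^*$ switches priority at most once, and only from class 1 to class 2. It clears the system at a finite time $T$.
\item For every $L\in[T,\infty]$, its allocation is the unique minimizer of $J_L$, up to null subsets of $[0,L)$.
\item The functions $V_{21}$ and $W(t)=\int_0^t(a_2G_2-a_1G_1)$ have unique positive zeros $b_0$ and $b_1$, and $b_0<b_1$. The policy prioritizes class 2 if $\tau(q)\le b_0$ and class 1 if $\tau(q)>b_1$. At a switch, the remaining time to clear lies in $[b_0,b_1]$.
\end{enumerate}
\end{theorem}

Part (3) gives explicit meanings to light and heavy congestion. For the parameters in Figure 2 of \citet{FHK}, namely $r=(0.2,0.8)$ and $\gamma=(2,0.2)$, we have $b_0\approx1.39$ and $b_1\approx2.26$. However large the initial backlog, class 2 has priority for at most the last $b_1$ time units before clearing.

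When $N\ge3$, or when $N=2$ and \eqref{eq:D} fails for both labelings, Theorem~\ref{thm:fixed} still decides whether a fixed priority is optimal. If none is, we do not identify the optimal policy in those cases.

\begin{thebibliography}{9}

\bibitem[Anderson and Nash(1987)]{AN}
E.~J. Anderson and P.~Nash.
\newblock \emph{Linear Programming in Infinite-Dimensional Spaces}. Wiley, 1987.

\bibitem[Chen and Yao(1993)]{ChenYao}
H.~Chen and D.~D. Yao.
\newblock Dynamic scheduling of a multiclass fluid network.
\newblock \emph{Operations Research}, 41(6):1104--1115, 1993.

\bibitem[Feng et~al.(2025)]{FHK}
L.~Feng, Y.~Hu, and X.~Kuang.
\newblock Prioritizing recurrent services.
\newblock arXiv:2509.11383, 2025.

\bibitem[Hartl et~al.(1995)]{HSV}
R.~F. Hartl, S.~P. Sethi, and R.~G. Vickson.
\newblock A survey of the maximum principles for optimal control problems with state constraints.
\newblock \emph{SIAM Review}, 37(2):181--218, 1995.

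\bibitem[Hu et~al.(2022)]{HCD}
Y.~Hu, C.~W. Chan, and J.~Dong.
\newblock Optimal scheduling of proactive service with customer deterioration and improvement.
\newblock \emph{Management Science}, 68(4):2533--2578, 2022.

\bibitem[Klimov(1974)]{Klimov}
G.~P. Klimov.
\newblock Time-sharing service systems. I.
\newblock \emph{Theory of Probability and Its Applications}, 19(3):532--551, 1974.

\bibitem[Larra\~naga et~al.(2013)]{LAV}
M.~Larra\~naga, U.~Ayesta, and I.~M. Verloop.
\newblock Dynamic fluid-based scheduling in a multi-class abandonment queue.
\newblock \emph{Performance Evaluation}, 70(10):841--858, 2013.

\bibitem[Smith(1956)]{Smith}
W.~E. Smith.
\newblock Various optimizers for single-stage production.
\newblock \emph{Naval Research Logistics Quarterly}, 3(1--2):59--66, 1956.

\bibitem[Yom-Tov and Mandelbaum(2014)]{YM}
G.~B. Yom-Tov and A.~Mandelbaum.
\newblock Erlang-R: A time-varying queue with reentrant customers, in support of healthcare staffing.
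\newblock \emph{Manufacturing \& Service Operations Management}, 16(2):283--299, 2014.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:fixed}}

Section~\ref{sec:prelim} sets up a certificate of optimality. Section~\ref{sec:suff} constructs the certificate under \eqref{eq:C}, and Section~\ref{sec:nec} improves on the priority policy when \eqref{eq:C} fails. This proves that (1) and (2) are equivalent, together with the claims about horizons. Each inequality in \eqref{eq:C} involves at most three classes, so applying the equivalence to subsystems shows that (2) and (3) are equivalent.

\subsection{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:traj}
The fixed priority trajectory is admissible. Each $t_k$ is finite and is a continuous function of the initial state.
\end{lemma}
\noindent The proof is in Section~\ref{sec:supp}.

\medskip
Let $\delta$ be the unit for convolution and let $f_i(t)=\kappa_ie^{-\gamma_it}$. Taking Laplace transforms gives
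\begin{equation}\label{eq:id}
(\delta+h_i)*(\delta-f_i)=\delta,\qquad G_i=1*(\delta-f_i),\qquad (\delta+h_i)*G_i=1,
\end{equation}
where $1$ denotes the constant function. For allocations $u,\tilde u$ from the same initial state, \eqref{eq:dyn} gives $\tilde z_i-z_i=f_i*(\tilde u_i-u_i)$. Hence, as in \citet{FHK},
\begin{equation}\label{eq:kernel}
\tilde x_i-x_i=-G_i*(\tilde u_i-u_i).
\end{equation}
For a fixed $T\in(0,\infty)$, define backward convolution by
\[
(K\star g)(t)=\int_t^TK(s-t)g(s)\,ds,\qquad \delta\star g=g .
\]
By Fubini's theorem, $K_1\star(K_2\star g)=(K_1*K_2)\star g$ and $\int_0^T(K*v)g=\int_0^Tv\,(K\star g)$.

\begin{lemma}\label{lem:verify}
Let $u$ be admissible and let $g_1,\dots,g_N$ be bounded and measurable on $[0,T)$. Put $I_i=G_i\star g_i$ and $p=\max_iI_i$. Suppose that almost everywhere
\begin{enumerate}
\item[(a)] $g_i\le a_i$, with equality when $x_i>0$;
\item[(b)] $p\ge0$ and $\sum_iu_iI_i=p$.
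\end{enumerate}
Then every admissible $\tilde u$ from the same initial state satisfies
\begin{equation}\label{eq:gap}
J_T(\tilde u)-J_T(u)=\int_0^T\Big[\sum_i(a_i-g_i)\tilde x_i+\sum_i(p-I_i)\tilde u_i+p\Big(1-\sum_i\tilde u_i\Big)\Big]dt\ \ge0 .
\end{equation}
\end{lemma}
\begin{proof}
By (a), $a_i(\tilde x_i-x_i)=(a_i-g_i)\tilde x_i+g_i(\tilde x_i-x_i)$. By \eqref{eq:kernel}, the last term integrates to $\int_0^TI_i(u_i-\tilde u_i)$. Sum over $i$ and use (b).
\end{proof}

\subsection{Sufficiency}\label{sec:suff}

A \emph{schedule} is a nondecreasing right-continuous function $m:[0,T)\to\{1,\dots,N\}$. It records which phase is in progress. Associate with $m$ the unique bounded solution $w$ of the linear Volterra equation
\begin{equation}\label{eq:w}
w(t)+(h_{m(t)}\star w)(t)=a_{m(t)},\qquad 0\le t<T,
\end{equation}
and the functions
\[
\nu_i=a_i-(\delta+h_i)\star w .
\]
Thus $\nu_{m(t)}(t)=0$. The values of $w$ and $\nu_i$ on $[t,T)$ depend only on the restriction of $m$ to $[t,T)$. In the certificate, $1\star w$ will be the price of capacity, and $\nu_i$ will be the multiplier of the constraint $x_i\ge0$ once class $i$ is empty. To determine its sign we use the following property of exponential kernels.

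\begin{lemma}\label{lem:sign}
For any classes $i,j,k$, let $\Delta=h_j-h_i$ and $\varphi=(\delta-f_k)*\Delta$. If $\varphi$ changes sign from negative to positive at $s>0$, then $\Delta(t)\ge e^{-\lambda_k(t-s)}\Delta(s)$ for all $t\ge s$.
\end{lemma}
\noindent The proof is in Section~\ref{sec:supp}.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:C} for all $i<j\le k$. Then for every $T$, every schedule $m$ and every $t\in[0,T)$,
\[
w(t)>0\qquad\text{and}\qquad \nu_1(t)\ge\dots\ge\nu_{m(t)}(t)=0 .
\]
\end{lemma}
\begin{proof}
We use induction on the number of values taken by $m$. If $m\equiv k$, then \eqref{eq:id} gives $w(t)=a_kG_k(T-t)$ and $\nu_i(t)=V_{ik}(T-t)$, so the claim follows from \eqref{eq:C}.

Otherwise, let the first two steps of $m$ be $m=k$ on $[0,\alpha)$ and $m=l>k$ on $[\alpha,\beta)$, where $\beta\le T$. The induction hypothesis covers $t\ge\alpha$. For $t<\alpha$, shifting the time origin lets us assume $t=0$.

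\emph{Step 1: positivity.} On $[0,\alpha)$ we have $w=a_k-h_k\star w$. Differentiating gives $\dot w=\gamma_kw-\lambda_ka_k$. Also $w(\alpha-)=w(\alpha)+\nu_k(\alpha)>0$ by induction. Therefore
\[
w(0)=e^{-\gamma_k\alpha}\,w(\alpha-)+(1-e^{-\gamma_k\alpha})\,a_k(1-r_k)>0 .
\]

\emph{Step 2: moving the first breakpoint.} Fix $i<j\le k$, and take $\Delta,\varphi$ as in Lemma~\ref{lem:sign}, so that $\Delta=(\delta+h_k)*\varphi$. For $s\in[0,\beta]$, let $m^s$ equal $k$ on $[0,s)$, $l$ on $[s,\beta)$, and $m$ on $[\beta,T)$. Denote its associated functions by $w^s$ and $\nu^s$, and put
\[
\Phi(s)=\nu_i^s(0)-\nu_j^s(0)=a_i-a_j+\int_0^T\Delta\,w^s .
\]
We need $\Phi(\alpha)\ge0$, and will show that $\Phi\ge0$ on all of $[0,\beta]$. The schedules $m^0$ and $m^\beta$ take fewer values than $m$. So $\Phi(0)\ge0$, $\Phi(\beta)\ge0$, $w^0>0$ and $\nu_k^0\ge0$.

We have $w^s=w^0$ on $[s,T)$ and $(\delta+h_k)\star w^s=a_k$ on $[0,s)$. Hence $(\delta+h_k)\star(w^s-w^0)=\nu_k^0\ind_{[0,s)}$, which gives
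\[
\Phi(s)=\Phi(0)+\int_0^s\varphi\,\nu_k^0 .
\]
The function $\varphi$ is analytic, so it vanishes identically or has finitely many zeros in $[0,\beta]$. Since $\nu_k^0\ge0$, the minimum of $\Phi$ is attained at $0$, at $\beta$, or at an interior point where $\varphi$ changes sign from negative to positive. It remains to treat such a point $s$.

\emph{Step 3: the value at a sign change.} Write
\[
\Delta=(\delta+h_k)*(\varphi\ind_{[0,s)})+\widetilde\Delta .
\]
Then $\widetilde\Delta=0$ on $[0,s)$. Since $\varphi(s)=0$, we have $(h_k*\varphi)(s)=\Delta(s)$. So for $t\ge s$, Lemma~\ref{lem:sign} gives
\[
\widetilde\Delta(t)=\Delta(t)-\int_0^sh_k(t-v)\varphi(v)\,dv=\Delta(t)-e^{-\lambda_k(t-s)}\Delta(s)\ge0 .
\]
Using $(\delta+h_k)\star w^s=a_k$ on $[0,s)$ and $\int_0^s\varphi=(G_k*\Delta)(s)$, we conclude that
\[
\Phi(s)=a_i-a_j+a_k\int_0^s\varphi+\int_s^T\widetilde\Delta\,w^0
=V_{ik}(s)-V_{jk}(s)+\int_s^T\widetilde\Delta\,w^0\ \ge0 .\qedhere
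\]
\end{proof}

Now fix an initial state and a horizon $L$. Let $u$ be the priority allocation and $T=\min(L,t_N)$. Since $u$ incurs no cost after $t_N$, it suffices to show that $u$ minimizes $J_T$. We may assume $T>0$.

Let $m(t)=k$ on $[t_{k-1},t_k)\cap[0,T)$. Let $w^{(k)}$ and $\nu^{(k)}$ be associated with the schedule $\max(m,k)$, and define
\[
g_k=(\delta+h_k)\star w^{(k)}=a_k-\nu_k^{(k)} .
\]
Lemma~\ref{lem:key} gives $g_k\le a_k$. Equality holds before $t_k$, and $x_k=0$ from $t_k$ on. This is condition (a) of Lemma~\ref{lem:verify}.

By \eqref{eq:id}, $I_k=1\star w^{(k)}\ge0$. For $k<N$, the functions $w^{(k)}$ and $w^{(k+1)}$ agree from $t_k$ on. As in Step 2, $(\delta+h_k)\star(w^{(k)}-w^{(k+1)})=\nu_k^{(k+1)}\ind_{[0,t_k)}$. Applying $G_k\star$ and Lemma~\ref{lem:key} yields
\[
I_k-I_{k+1}=G_k\star\big(\nu_k^{(k+1)}\ind_{[0,t_k)}\big)\ge0,
\]
with equality from $t_k$ on. During phase $k$ we therefore have $I_1=\dots=I_k=p$, and $u$ divides the whole capacity among these classes. This is condition (b), and Lemma~\ref{lem:verify} applies.\qed

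\subsection{Necessity}\label{sec:nec}

Suppose that $V_{ik}(b)<V_{jk}(b)$ for some $i<j\le k$ and $b\ge0$. By continuity we may take $b>0$. Let $S=\{i,j\}\setminus\{k\}$. For small $\eps>0$, start from
\[
z(0)=0,\qquad x_l(0)=\eps\quad(l\in S),\qquad x_k(0)=\int_0^bG_k,
\]
with all other classes empty. Let $u$ be the priority allocation. Let $\tilde u$ give full capacity to class $j$ on $[0,\eps]$ and follow the priority policy afterwards. It is admissible because $x_j(0)\ge\eps$. Write $\xi_l=\tilde x_l-x_l$.

The quantity $x_l+z_l/\gamma_l$ decreases at rate $(1-r_l)u_l$. So under either allocation, a class $l\in S$ has $z_l\le\gamma_l\eps$ and receives $O(\eps)$ service in total. Up to uniform errors $O(\eps^2)$, it follows that
\[
x_i(t)=(\eps-t)^+,\qquad \tilde x_i(t)=\min\{\eps,(2\eps-t)^+\}.
\]
If $j<k$, the same formulas describe $\tilde x_j$ and $x_j$, respectively. All these queues are exactly zero after time $3\eps$. Thus $\int|\xi_l|=O(\eps^2)$ for $l\in S$, and
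\begin{equation}\label{eq:mass}
\int\xi_i=\eps^2+O(\eps^3),\qquad \int\xi_j=-\eps^2+O(\eps^3)\quad\text{if }j<k .
\end{equation}

Each allocation uses the full capacity until its clearing time. Until then its class $k$ queue equals $\int_t^bG_k+O(\eps)$. As $G_k\ge1-r_k$, both clearing times are $b+O(\eps)$. Let $T$ be the smaller one. On $[0,T]$ we have $\sum_l(\tilde u_l-u_l)=0$, so \eqref{eq:id} and \eqref{eq:kernel} give $\sum_l(\delta+h_l)*\xi_l=0$. Equivalently,
\begin{equation}\label{eq:xik}
\xi_k=-(\delta-f_k)*\sum_{l\in S}(\delta+h_l)*\xi_l\qquad\text{on }[0,T].
\end{equation}
Integrating \eqref{eq:xik}, and using \eqref{eq:mass} and $V_{kk}=0$, we obtain
\[
J_T(\tilde u)-J_T(u)=\sum_{l\in S}\int_0^{3\eps}\xi_l(t)V_{lk}(T-t)\,dt
=\eps^2\big(V_{ik}(b)-V_{jk}(b)\big)+O(\eps^3).
\]

It remains to bound the cost after $T$. Equation \eqref{eq:xik} gives $\xi_k(T)=O(\eps^2)$. One of the two systems is clear at $T$, so the other has backlog $O(\eps^2)$. Since $z_k(0)=0$, we have $z_k\le r_k$ throughout, and this backlog drains at rate at least $1-r_k-O(\eps)$. Its remaining cost is $O(\eps^4)$. Hence, for small $\eps$, $J_L(\tilde u)<J_L(u)$ for all $L\in[T,\infty]$.\qed

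\subsection{Proof of Corollary \ref{cor:equal}}\label{sec:cor}

For arbitrary parameters, \eqref{eq:V} gives
\begin{equation}\label{eq:ends}
V_{ik}(0)=a_i-a_k,\qquad V_{ik}'(0)=a_k(\kappa_k-\kappa_i),\qquad V_{ik}(\infty)=a_i-a_k\frac{1-r_k}{1-r_i}.
\end{equation}
The derivative $V_{ik}'$ is a linear combination of $e^{-\lambda_it}$ and $e^{-\gamma_kt}$, or of $e^{-\gamma_kt}$ and $te^{-\gamma_kt}$ if $\lambda_i=\gamma_k$. It therefore has at most one zero unless it vanishes identically. Now normalize all $a_i$ to $1$.

\emph{Part (1).} If $V_{ik}\ge0$, then \eqref{eq:ends} forces $\kappa_i\le\kappa_k$ and $r_i\le r_k$. Conversely, assume these two inequalities. If $V_{ik}$ took a negative value, it would have a negative minimum at some $t>0$. Since $V_{ik}(0)=0$ and $V_{ik}'(0)\ge0$, its derivative would vanish both at $t$ and somewhere in $[0,t)$, which is impossible.

\emph{Part (2).} Let $i<j<k$, so that $V_{ik}-V_{jk}=(h_j-h_i)*G_k$. If $\lambda_i\ge\lambda_j$, then $h_j\ge h_i$ and \eqref{eq:C} holds. Otherwise $\lambda_k\ge\lambda_i$ by hypothesis, and the Laplace transform of $(h_j-h_i)*G_k$ is
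\[
\Big(\kappa_j-\kappa_i+\frac{\gamma_i\gamma_j(r_j-r_i)}{s}\Big)\Big(1+\frac{\lambda_k-\lambda_i}{s+\lambda_i}\Big)\frac1{(s+\lambda_j)(s+\gamma_k)} .
\]
Each factor is the transform of a nonnegative measure, so \eqref{eq:C} holds again.

\emph{Part (3).} By part (1) and Theorem~\ref{thm:fixed}, the order $1,2,3$ is optimal for every pair and is the only candidate for the full system. We have $h_2-h_1=3e^{-2t}-e^{-t}$ and $G_3=\frac1{50}+\frac{49}{50}e^{-4t}$. With $y=e^{-t}$,
\[
V_{13}(t)-V_{23}(t)=\frac1{50}\Big(\frac12+y-\frac32y^2\Big)+\frac{49}{50}\Big(\frac32y^2-\frac13y-\frac76y^4\Big).
\]
At $y=1/9$ the first bracket equals $32/54$ and the second is less than $-1/54$. So \eqref{eq:C} fails at $t=\log9$.\qed

\section{Proof of Theorem \ref{thm:switch}}

We first describe the region $\{\Psi\ge0\}$, which gives parts (1) and (3). We then construct a certificate for the resulting trajectory.

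\subsection{Proof of Parts (1) and (3)}

Write $V=V_{21}$. By \eqref{eq:D} and \eqref{eq:ends}, $V$ is positive just to the right of $0$ and has a negative limit. Its derivative has at most one zero (Section~\ref{sec:cor}). Hence there is $b_0>0$ with $V>0$ on $(0,b_0)$ and $V<0$ on $(b_0,\infty)$. By \eqref{eq:id}, $G_2*V=W$. For $b,t\ge0$ define
\begin{equation}\label{eq:db}
d_b(t)=\int_0^tG_2(t-s)V(b+s)\,ds=W(b+t)-\int_0^bG_2(b+t-s)V(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:shape}
For each $b\in[0,b_0]$ there is $\rho_b\ge0$ such that $d_b>0$ on $(0,\rho_b)$, $d_b(\rho_b)=0$, and $d_b'<0$ on $(\rho_b,\infty)$. Moreover, $\rho_b=0$ if and only if $b=b_0$.
\end{lemma}
\noindent The proof is in Section~\ref{sec:supp}.

\medskip
Since $d_0=W$, the unique positive zero of $W$ is $b_1=\rho_0$. It exceeds $b_0$ because $G_2*V>0$ on $(0,b_0]$.

For a state $q$, write $\theta=\theta(q)$, $\tau=\tau(q)$ and $b=\tau-\theta$. Then $\Psi(q)=d_b(\theta)/\theta$ if $\theta>0$, and $\Psi(q)=V(b)$ if $\theta=0$. If $b>b_0$, the integrand in \eqref{eq:Psi} is negative. Lemma~\ref{lem:shape} therefore gives
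\begin{align}
\Psi(q)\ge0&\iff b\le b_0\text{ and }\theta\le\rho_b,\label{eq:region}\\
\Psi(q)=0\text{ and }\tau>0&\ \Longrightarrow\ \theta=\rho_b.\label{eq:boundary}
\end{align}
If $\tau\le b_0$, the integrand in \eqref{eq:Psi} is nonnegative, so $\Psi(q)\ge0$. If $\Psi(q)\ge0$, then \eqref{eq:db} and \eqref{eq:region} give $W(\tau)\ge d_b(\theta)\ge0$, so $\tau\le b_1$.

Under priority to class 2, first $\theta$ decreases to zero with $b$ constant, and then $b$ decreases to zero. By \eqref{eq:region}, such a trajectory never leaves $\{\Psi\ge0\}$ once it is there. Under priority to class 1, the trajectory reaches this region no later than its clearing time, when $\tau=0$. The functions $\Psi$ and $\tau$ are continuous by Lemma~\ref{lem:traj}, so there is a first entrance time $\sigma\ge0$.

Thus $\pi^*$ prioritizes class 1 before $\sigma$ and class 2 from $\sigma$ on, and clears at $T=\sigma+\tau(q(\sigma))$. If $\sigma>0$, continuity gives $\Psi(q(\sigma))=0$ and $\tau(q(\sigma))\ge b_0$. This proves parts (1) and (3).\qed

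\subsection{Proof of Part (2)}

Let $u$ be the allocation of $\pi^*$. If $T=0$, its cost is zero, and zero cost forces $x\equiv0$ and $u=z$. Assume $T>0$.

Let $s_1$ be the smaller of $\sigma$ and the end of the first phase under priority to class 1. Let $s_2=\sigma+\theta(q(\sigma))$ and $b=T-s_2\le b_0$. Then $0\le s_1\le\sigma\le s_2\le T$. Define
\[
D(t)=d_b(s_2-t)\quad(t\le s_2),\qquad D(t)=0\quad(t>s_2).
\]
By \eqref{eq:region}, $D>0$ on $(\sigma,s_2)$. If $\sigma>0$, then $s_2-\sigma=\rho_b$ by \eqref{eq:boundary}, so $D(\sigma)=0$ and $\dot D>0$ on $[0,\sigma)$. Set
\[
\nu=(\delta+h_1)\star\big(\dot D\ind_{[0,\sigma)}\big),\qquad
g_1=a_1-\nu\ind_{[s_1,\sigma)},\qquad
g_2(t)=a_2-V(T-t)\ind_{[s_2,T)}(t).
\]
The function $\nu$ is positive on $[0,\sigma)$ and zero afterwards. By \eqref{eq:id}, $G_1\star\nu=-D\ind_{[0,\sigma)}$.

Let $I_i=G_i\star g_i$. The identity $G_2*V=W$ says that $G_2\star V(T-\cdot)=G_2\star a_2-G_1\star a_1$. Also $G_2\star\big(V(T-\cdot)\ind_{[0,s_2)}\big)=D$. Hence $I_2=G_1\star a_1+D$, and
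\[
I_1-I_2=G_1\star\big(\nu\ind_{[0,s_1)}\big)\quad\text{on }[0,\sigma),\qquad I_2-I_1=D\quad\text{on }[\sigma,T).
\]
Since $a_2-V=a_1(G_1+h_2*G_1)>0$, we have $g_2>0$, and so $p\ge I_2>0$ on $[0,T)$. The following table collects these facts. Some intervals may be empty.
\[
\begin{array}{c|c|c|c|c}
\text{interval}&(u_1,u_2)&\text{indices}&\text{class 1}&\text{class 2}\\\hline
(0,s_1)&(1,0)&I_1>I_2&g_1=a_1&g_2=a_2\\
(s_1,\sigma)&(z_1,1-z_1)&I_1=I_2&g_1<a_1,\ x_1=0&g_2=a_2\\
(\sigma,s_2)&(0,1)&I_1<I_2&g_1=a_1&g_2=a_2\\
(s_2,T)&(1-z_2,z_2)&I_1=I_2&g_1=a_1&g_2<a_2,\ x_2=0
\end{array}
\]
Lemma~\ref{lem:verify} applies. For $L\ge T$ and any admissible $\tilde u$, it gives
\[
J_L(\tilde u)\ge J_T(\tilde u)\ge J_T(u)=J_L(u).
\]

Suppose that equality holds. Then $\tilde x=0$ on $(T,L)$, and every term in \eqref{eq:gap} vanishes almost everywhere. As $p>0$, the allocation $\tilde u$ uses the full capacity on $(0,T)$. On the four intervals in turn, it satisfies $\tilde u_2=0$, $\tilde x_1=0$, $\tilde u_1=0$ and $\tilde x_2=0$. On an interval where $\tilde x_i=0$, \eqref{eq:dyn} forces $\tilde u_i=\tilde z_i$. So $\tilde u$ obeys the same affine feedback law as $u$ on each of the four intervals and on $(T,L)$. Uniqueness for linear differential equations gives $\tilde u=u$ almost everywhere on $[0,L)$.\qed

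\section{Proofs of Supplementary Lemmas}\label{sec:supp}

\begin{proof}[Proof of Lemma~\ref{lem:traj}]
We proceed by induction over the phases. At $t_{k-1}$ we have $x_i=0$ for $i<k$ and $Z_{k-1}\le1$. From then on $\dot z_i=-\lambda_iz_i$ for $i<k$, so $Z_{k-1}\le1$ persists and \eqref{eq:phase} is a valid allocation.

During phase $k$, $\dot x_k=Z_k-1$. If the phase has positive length, it starts with $x_k>0$ or $Z_k>1$, so $x_k$ is positive just after $t_{k-1}$. At its next zero we have $\dot x_k\le0$, that is $Z_k\le1$, and the phase ends. Thus $x_k\ge0$ throughout. The other queues are clearly nonnegative. The nonnegative quantity $\sum_i(x_i+z_i/\gamma_i)/(1-r_i)$ decreases at rate $1$ during every phase, so $t_k<\infty$.

For continuity, suppose that $t_{k-1}$ and the state at that time depend continuously on the initial state. Extend the solution of the affine differential equation of phase $k$ beyond $t_k$, ignoring the constraints. The length of the phase is the hitting time of the closed set $\{x_k=0,\ Z_k\le1\}$, so it is lower semicontinuous.

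At $t_k$ there are two possibilities. If $Z_k<1$, then $\dot x_k<0$. If $Z_k=1$, then $u_i=z_i$ for all $i\le k$ at that instant, so $\dot x_k=0$ and $\ddot x_k=-\sum_{i\le k}\lambda_iz_i<0$. In both cases the extended $x_k$ is negative at $t_k+\eta$ for all small $\eta>0$. For fixed $\eta$, it is also negative at that time for nearby initial states, whose phase $k$ must therefore have ended earlier. This gives upper semicontinuity. Hence $t_k$ and the state at $t_k$ are continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Put $A=\lambda_k-\lambda_j$, $B=\lambda_k-\lambda_i$ and
\[
R(t)=e^{\lambda_kt}\Delta(t)=\kappa_je^{At}-\kappa_ie^{Bt}.
\]
We must show that $R(t)\ge R(s)$ for $t\ge s$. Since $\gamma_k=\kappa_k+\lambda_k$, integration by parts gives
\begin{equation}\label{eq:R}
e^{\gamma_kt}\varphi(t)=e^{\kappa_kt}R(t)-\kappa_k\int_0^te^{\kappa_kv}R(v)\,dv=R(0)+\int_0^te^{\kappa_kv}R'(v)\,dv .
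\end{equation}
As $\varphi$ changes sign, $R'$ is not identically zero. So $R'$ has at most one zero, and changes sign there. The right side of \eqref{eq:R} passes from negative to positive at $s$, which forces $R'(s)>0$. If $R'$ has no zero beyond $s$, we are done.

Otherwise there is $s'>s$ with $R'>0$ on $[0,s')$ and $R'<0$ on $(s',\infty)$. By \eqref{eq:R},
\[
R(0)<R(s)=R(0)+\int_0^sR'<e^{\gamma_ks}\varphi(s)=0 .
\]
In particular $\kappa_j<\kappa_i$. Because $R'=\kappa_jAe^{At}-\kappa_iBe^{Bt}$ changes sign, $A$ and $B$ are nonzero and have the same sign. If both were positive, $R'(0)>0$ would give $\kappa_jA>\kappa_iB$, hence $A>B$, and $R'$ would remain positive on $[0,\infty)$. So both are negative, and $R(t)\to0$. Thus $R$ increases on $[s,s']$ and then decreases to the limit $0>R(s)$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
The second expression in \eqref{eq:db} shows that
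\[
d_b'(t)=-C+Ae^{-\gamma_1t}+Be^{-\gamma_2t},\qquad C=a_1(1-r_1)-a_2(1-r_2)>0,
\]
for constants $A,B$ depending on $b$. By Rolle's theorem, $d_b'$ has at most two real zeros, counted with multiplicity. Also $d_b(0)=0$.

If $b<b_0$, the first expression in \eqref{eq:db} shows that $d_b>0$ just to the right of $0$, and hence $d_b'>0$ there. Since $d_b'\to-C$, the number of positive zeros of $d_b'$, with multiplicity, is odd and so equals one. Thus $d_b$ increases and then decreases to $-\infty$. We take $\rho_b$ to be its positive zero.

If $b=b_0$, then $d_b<0$ on $(0,\infty)$ and $d_b'(0)=V(b_0)=0$. This leaves at most one positive zero of $d_b'$, with multiplicity. The derivative is negative both just to the right of $0$ and at infinity, so there is none. We take $\rho_b=0$.
\end{proof}

\end{document}
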